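# First-order Adversarial Vulnerability from a Conservation Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Simon-Gabriel, Ollivier, Schölkopf, Bottou and Lopez-Paz showed that the first-order adversarial damage of a He-initialized ReLU network grows like the square root of its input dimension, whatever its topology. Their proof expands the squared gradient over pairs of paths and evaluates the sum with three lemmas. We give a short direct proof under the same hypotheses. During backpropagation, each neuron divides its mean squared gradient equally among its parents, so the total at the inputs equals the total at the outputs. We also remove an approximation from the original argument, which treats the softmax probabilities as constants: subtracting the losses of two labels cancels them exactly.

## 1 Introduction

Small changes to an image can alter the prediction of a neural network, and Goodfellow et al. (2015) used a linear model to argue that this gets worse as the input dimension $d$ grows. The main result of Simon-Gabriel et al. (2019), their Theorem 5, quantifies the effect for arbitrary feedforward networks at initialization. The gradient of a logit has an $\ell_2$-size independent of $d$, and the first-order damage of an attack grows like $\sqrt d$.

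The answer does not depend on the graph of the network, but the original proof works with the whole graph at once. It writes a squared derivative as a sum over pairs of paths and shows that distinct paths are uncorrelated (their Lemma 9). It evaluates the remaining sum with a random walk (Lemma 7) and distributes it over the inputs (Lemma 8). Finally, it decorrelates the gradients of different logits and passes to the loss, neglecting that the softmax depends on the weights.

We look at one neuron at a time. This has three benefits.

- The theorem follows from one local identity, summed over the neurons. No pairs of paths, random walk or auxiliary lemmas are needed.
- The identity applies to any linear combination of logits, so their correlations need no separate treatment.
- Applied to a difference of two logits, it bounds the true cross-entropy gradient from below, with no approximation of the softmax.

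**Related Literature.** The closest earlier argument is the backward variance computation of He et al. (2015, Eq. 12), which builds on Glorot & Bengio (2010). It tracks one variance per layer along a chain of homogeneous layers, and so does not cover general graphs. Our local identity is their computation, carried out for each neuron. It is also the one-step equation of the random walk of Simon-Gabriel et al., whose proof is the only one we know for the general theorem. Summing such an identity is the standard conservation argument for flows, used for neural networks in relevance propagation (Bach et al., 2015). Chen et al. (2024) use in-degrees to preserve the *forward* signal on acyclic graphs. Hanin (2018) computes Jacobian moments of fully connected nets by path sums, without idealizing the ReLUs. Differences of logit gradients appear in the robustness guarantees of Hein & Andriushchenko (2017). For more specific random architectures, Daniely & Schacham (2020), Bartlett et al. (2021) and Daniely & Mehalel (2026) go beyond first order and show that the predicted class changes.

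## 2 From Adversarial Damage to Gradient Sizes

**Networks.** A network is a finite directed acyclic graph. Its $d$ inputs are the nodes without incoming edges. Its logits $f_1,\dots,f_K$, with $K\ge2$, are the values of $K$ non-input nodes without outgoing edges. All other nodes are hidden. A non-input node $v$ has in-degree $d_v$, a fixed bias $\beta_v$, and value

$$h_v=\sigma_v\Big(\beta_v+\sum_{u:\,u\to v}w_{uv}h_u\Big).$$

The *gate* $\sigma_v\in\{0,1\}$ records whether the ReLU of $v$ is active, and is held fixed when differentiating. We write $\nabla$ for the gradient with respect to the input, at a fixed image, and $\partial_x$ for its coordinate at the input node $x$.

**Loss and damage.** Let $\pi_k=e^{f_k}/\sum_j e^{f_j}$. The cross-entropy $\mathcal L_c=-\log\pi_c$ for the label $c$ has gradient

$$\nabla\mathcal L_c=\sum_k\big(\pi_k-\mathbf 1_{k=c}\big)\nabla f_k. \tag{1}$$

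Let $1/p+1/q=1$. By duality, the largest first-order change of the loss over an $\ell_p$-ball of radius $\epsilon_p$ is $\epsilon_p\|\nabla\mathcal L_c\|_q$. Like Simon-Gabriel et al., we take $\epsilon_p=\epsilon_\infty d^{1/p}$, which fixes the size of the perturbation per pixel.

**The size of a random gradient.** The original theorem states orders of magnitude. Its proof measures each coordinate by its root mean square and then takes the $\ell_q$-norm. For a random vector $G$, we denote this quantity by

$$N_q(G):=\Big\|\big(\sqrt{\mathbb E\,G_x^2}\big)_x\Big\|_q .$$

This is a norm, it is monotone in the $|G_x|$, and $N_2(G)^2=\mathbb E\|G\|_2^2$. Appendix B shows that replacing $N_q(G)$ by $\mathbb E\|G\|_q$ requires further assumptions, and makes this replacement for the usual weight distributions.

## 3 Computing Gradient Sizes by Conservation

### 3.1 Core Idea: One Neuron and Its Parents

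Call the mean squared derivative of the output with respect to a neuron its *mass*. When the gradient travels from a neuron $v$ back to a parent, the gate multiplies the mass by $1/2$ and the weight multiplies it by $2/d_v$. Each of the $d_v$ parents therefore receives a share $1/d_v$. Shares arriving from different children add up, because their weights are uncorrelated.

Mass is thus neither created nor lost. A logit starts with mass $1$, so the inputs end with total mass $1$. If they play symmetric roles, each gets $1/d$.

### 3.2 Formal Statement for Feedforward Networks

We use the hypotheses $(\mathcal H)$ of Simon-Gabriel et al., made explicit in the form that their proof uses.

- **H1.** The family of gates is independent of the weights. Along any one path, the gates are independent fair coins.
- **H2.** The nodes are partitioned into layers, and no path meets a layer twice.
- **H3.** Each weight $w_{uv}$ is centered with variance $2/d_v$.
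- **H4.** The families of weights leaving different layers are independent.
- **H5.** Weights on distinct edges leaving the same node are uncorrelated.

H1 is their idealization of the ReLU. The hypotheses allow weighted skip connections and weight sharing within a layer.

The *degree* of a path is the multiset of in-degrees of its non-input nodes. Their symmetry assumption reads:

- $(\mathcal S)$ For each logit $k$, the multiset of degrees of the paths from $x$ to $k$ is the same for all inputs $x$.

We call the classes *exchangeable* if permuting them preserves the joint law of the pairs $(f_k,\nabla f_k)$. This is the usual situation. It holds with independent gates, equal output biases, and a dense last layer whose weights are i.i.d. and independent of the rest.

**Theorem 1 (Vulnerability at Initialization).** *Assume $(\mathcal H)$.*

*(a) For every fixed $a\in\mathbb R^K$, the function $F=\sum_k a_kf_k$ satisfies*

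$$\mathbb E\|\nabla F\|_2^2=\|a\|_2^2 .$$

*Under $(\mathcal S)$, every input $x$ satisfies $\mathbb E(\partial_xF)^2=\|a\|_2^2/d$. For a single logit, these two values are $1$ and $1/d$.*

*Next, either let $q=2$, or assume $(\mathcal S)$ and let $1\le q\le\infty$. Then*

$$N_q(\nabla\mathcal L_c)=\kappa_c\,d^{\frac1q-\frac12}\qquad\text{and}\qquad \epsilon_p\,N_q(\nabla\mathcal L_c)=\kappa_c\,\epsilon_\infty\sqrt d, \tag{2}$$

*where the factor $\kappa_c$ is as follows.*

*(b) If $\pi$ is treated as a constant in (1), then $\kappa_c^2=(1-\pi_c)^2+\sum_{k\ne c}\pi_k^2$ for every label $c$.*

*(c) With the true, random $\pi$, every label satisfies $\kappa_c\le K$, and all labels but at most one satisfy $\kappa_c\ge1/\sqrt2$. There is no exception if the classes are exchangeable.*

Parts (a) and (b) give Theorem 5 of Simon-Gabriel et al., with the same constants as their proof. Fully connected nets satisfy $(\mathcal S)$, so their Theorem 4 is included. Part (c) removes their approximation. The proof is in Appendix A.

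**Remarks.**

- The possible exception in (c) cannot be excluded under $(\mathcal H)$ and $(\mathcal S)$ alone (Appendix B.1).
- H1 puts a gate on the logits, as in the original. Without these gates, the same proof doubles the values in (a).

## 4 Conclusion

Under He initialization, backpropagation conserves the total mean squared gradient. This explains why the topology of the network does not affect the $\sqrt d$ law. The softmax can hide these gradients for at most one label, because the losses of two labels differ by a difference of logits. Like the original theorem, these conclusions concern first-order damage at initialization, with the idealized gates of H1.

## A Proof of Theorem 1

**Step 1: One neuron.** Let $g_u=\partial F/\partial h_u$ and $m_u=\mathbb E\,g_u^2$. At logit $k$ we have $g_k=a_k$. At any other node, the chain rule gives

$$g_u=\sum_{v:\,u\to v}w_{uv}\,\sigma_v\,g_v. \tag{3}$$

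Condition on the gates, which by H1 does not change the law of the weights. The $g_v$ in (3) involve only weights leaving strict descendants of $u$. By H2 and H4, they are jointly independent of the weights leaving $u$. Squaring (3), the cross terms therefore vanish in expectation by H5, and H3 gives

$$\mathbb E[g_u^2\mid\sigma]=\sum_{v:\,u\to v}\frac{2\sigma_v}{d_v}\,\mathbb E[g_v^2\mid\sigma]. \tag{4}$$

By this recursion, $\mathbb E[g_v^2\mid\sigma]$ is a linear combination of products of gates that follow $v$ on a path. So by H1, averaging over the gates replaces $2\sigma_v$ by $1$:

$$m_u=\sum_{v:\,u\to v}\frac{m_v}{d_v}. \tag{5}$$

**Step 2: Summing over the neurons.** Add up (5) over all nodes $u$ other than the logits. Each non-input node $v$ occurs exactly $d_v$ times on the right, so

$$\sum_{u\text{ not a logit}}m_u=\sum_{v\text{ not an input}}m_v .$$

The hidden nodes cancel, leaving $\sum_x m_x=\sum_k a_k^2$. Iterating (5) expresses $m_x$ through $a$ and the degrees of the paths from $x$ to each logit. Under $(\mathcal S)$, the $d$ numbers $m_x$ are therefore equal. This proves (a).

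**Step 3: From logits to the loss.** Put $s=d^{1/q-1/2}$, so that $\epsilon_p s=\epsilon_\infty\sqrt d$. For the stated values of $q$, part (a) gives $N_q(\nabla F)=\|a\|_2\,s$. Choosing $a_k=\pi_k-\mathbf 1_{k=c}$ proves (b).

For (c), let $c\ne c'$. However $\pi$ depends on the weights, (1) implies

$$|\partial_x\mathcal L_c|\le\sum_k|\partial_xf_k|\qquad\text{and}\qquad\nabla\mathcal L_c-\nabla\mathcal L_{c'}=\nabla(f_{c'}-f_c).$$

Apply $N_q$ and the triangle inequality to get $\kappa_c\le K$ and $\kappa_c+\kappa_{c'}\ge\sqrt2$. Hence at most one $\kappa_c$ is below $1/\sqrt2$. For exchangeable classes the $\kappa_c$ are all equal, so none is. $\qquad\blacksquare$

*Remark.* When every edge goes from an earlier to a later layer, one may prefer to group the weights in H4 by the layer they enter. Equation (4) still holds. Each $w_{uv}$ remains independent of $g_v$. A cross term for children $v,v'$ in the same layer vanishes by H5. If $v$ lies in an earlier layer than $v'$, the term vanishes because $w_{uv}$ is centered and independent of $(g_v,w_{uv'},g_{v'})$.

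## B From Mean Squares to Expected Norms

Nothing in this appendix is used in the proof of Theorem 1.

### B.1 What the Hypotheses Cannot Give

One example shows that both the use of $N_q$ and the exception in (c) are needed. For $M\ge1$, let $Z$ equal $M$ with probability $1/(1+M^2)$ and $-1/M$ otherwise. Then $\mathbb EZ=0$, $\mathbb EZ^2=1$ and $\mathbb E|Z|\le2/M$.

Connect all inputs directly to two logits, without biases and with gates as in H1. Let the $w_{x1}$ and $-w_{x2}$ be independent copies of $\sqrt{2/d}\,Z$. Both $(\mathcal H)$ and $(\mathcal S)$ hold. Fix $d$ and let $M\to\infty$.

First, $\mathbb E\|\nabla f_k\|_q\le\sqrt{2d}\;\mathbb E|Z|\to0$ for every $q$. By (1), the same limit holds for the loss. So the hypotheses give no positive lower bound on expected norms.

Second, let $\Delta=\nabla(f_1-f_2)$. At the image $(1,\dots,1)$,

$$\nabla\mathcal L_1=-\frac{\Delta}{1+\exp\sum_x\Delta_x}.$$

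The coordinates of $\Delta$ are bounded below uniformly in $M$, so this vector is bounded uniformly in $M$. It tends to $0$ in probability, because $\Delta$ does. Hence $\kappa_1\to0$.

### B.2 Gaussian and Uniform Weights

**Proposition 2 (Expected Norms).** *Assume $(\mathcal H)$ and that all paths have at most $D$ edges. Suppose that, for some $r\ge4$ and $C\ge1$, every linear combination $Y$ of the weights leaving a single node satisfies $\|Y\|_{L^r}\le C\|Y\|_{L^2}$. Put $A=(\sqrt2\,C)^D$. Then*

$$A^{-2}N_q(\nabla F)\le\mathbb E\|\nabla F\|_q\le A\,N_q(\nabla F),$$

*where the lower bound holds for $1\le q\le\infty$ and the upper bound for $1\le q\le r$. In these ranges, Theorem 1(c) holds with $\mathbb E\|\cdot\|_q$ in place of $N_q$, with lower constant $A^{-2}/\sqrt2$ and upper constant $AK$.*

For every even $r\ge4$, the moment assumption holds with $C^r=(r-1)!!$ if the weights leaving each node are independent and Gaussian or uniform. Indeed, both laws are symmetric, and the even moments of the uniform law are at most those of the Gaussian with the same variance. At bounded depth, the $\sqrt d$ law thus holds in expectation for every finite $q$. The upper bound fails for $q=\infty$, where a single Gaussian layer has $\mathbb E\|\nabla f_k\|_\infty$ of order $\sqrt{(\log d)/d}$.

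*Proof.* In (3), condition on the gates and on the $g_v$, and apply the moment assumption. Minkowski's inequality then gives

$$\|g_u\|_{L^r}^2\le C^2\Big\|\sum_{v:\,u\to v}\frac{2g_v^2}{d_v}\Big\|_{L^{r/2}}\le2C^2\sum_{v:\,u\to v}\frac{\|g_v\|_{L^r}^2}{d_v}.$$

Comparing with (5), induction from the outputs yields $\|g_x\|_{L^r}\le A\sqrt{m_x}$. For $q\le r$, the upper bound follows from $\mathbb E\|\nabla F\|_q\le(\sum_x\mathbb E|g_x|^q)^{1/q}$.

Hölder's inequality gives $m_x\le(\mathbb E|g_x|)^{2/3}(\mathbb E\,g_x^4)^{1/3}$, and hence $\mathbb E|g_x|\ge A^{-2}\sqrt{m_x}$. The lower bound follows from Jensen's inequality, $\mathbb E\|\nabla F\|_q\ge\|(\mathbb E|g_x|)_x\|_q$.

Finally, $\mathbb E\|\cdot\|_q$ is also a monotone norm. Applying it to the two relations displayed in Step 3 gives the bounds for the loss. $\qquad\blacksquare$
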